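# Weighted parallel Monte Carlo for the burn-in of reversible Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo (MCMC) is often parallelized by running many chains and averaging them. This reduces the variance, but every chain still pays the full burn-in. In this paper, we determine how much burn-in parallel computing can remove when a reversible chain with spectral gap $\gamma$ is available only through simulation. Our estimator, weighted parallel Monte Carlo (WP-MC), combines states of different ages with signed weights computed from the contraction rate. With $k$ nodes, $T$ steps and a warm start, the minimax mean square error is $k^{-\Psi(\pi\gamma T/\log k)+o(1)}$ as $\gamma\to0$ and $k\to\infty$, for an explicit function $\Psi$. The accuracy of $k$ exact samples is reached after $2/\pi$ of the classical burn-in, and this constant is sharp. For general starts, we find the optimal running time up to universal constants. WP-MC communicates once, whereas the lower bounds allow communication and branching after every step.

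## 1 Introduction

Many tasks in Bayesian statistics and steady-state simulation amount to computing
$$\mu(f)=\int f\,d\mu ,$$
where $f$ takes values in $[0,1]$ and $\mu$ is the stationary law of a reversible Markov kernel $P$. The user can simulate $P$ from an initial law $\nu$.

Suppose that $P$ contracts mean-zero functions in $L^2(\mu)$ at rate $\rho=1-\gamma$, and that $\|d\nu/d\mu-1\|_{L^2(\mu)}\le\chi$. If $k$ nodes take $T$ steps each and average their last values, the root mean square error (RMSE) is at most
$$\tfrac12\big(\chi\rho^T+k^{-1/2}\big).\tag{1}$$
Thus the guarantee for accuracy $\varepsilon$ needs about $\gamma^{-1}\log(\chi/\varepsilon)$ steps, however large $k$ is.

This burn-in is the bottleneck of parallel MCMC. Margossian and Gelman [2] summarize the accepted position: "the bias cannot be averaged out and so each chain must still be properly warmed up." Whether the obstacle belongs to ordinary averaging or to the estimation problem itself is a minimax question. To our knowledge, it has not been answered.

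We answer it with an idea from the weighted parallel SGD of Cheng, Li and Zhang [1]. They combine runs of a contracting iteration that have made unequal progress. Their weights come from the contraction rate, and their error bound adds a weighted shift of the mean to a weighted standard deviation. We apply this design to Markov chains and minimize the bound over all real weights.

Let node $i$ take $t_i$ steps. Put $T=\max_i t_i$ and $n_s=\#\{i:t_i\ge s\}$. The weights of WP-MC attain
$$B(\mathbf t)=\min_{w_0+\dots+w_T=1}\Big\{\max_{|x|\le\rho}\Big|\sum_{s=0}^Tw_sx^s\Big|+\sum_{s=0}^T\frac{|w_s|}{\sqrt{n_s}}\Big\}.\tag{2}$$
This convex program involves only $\rho$ and the workloads. For $\chi>1$, the first term is multiplied by $\chi$.

> **Algorithm 1: WP-MC**
>
> **Input:** rate $\rho$, start parameter $\chi$, workloads $t_1,\dots,t_k$.
> 1. On every node $i$, independently draw $X_{i,0}\sim\nu$ and simulate $X_{i,1},\dots,X_{i,t_i}$.
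> 2. Form $\bar f_s=n_s^{-1}\sum_{i:t_i\ge s}f(X_{i,s})$ for $0\le s\le T$.
> 3. Return $\hat f=\sum_sw_s\bar f_s$.

Our contributions are the following.

1. For $\chi=1$, we find the exact exponent of the minimax mean square error of slowly mixing chains. In terms of $u=\pi\gamma T/\log k$, it is
$$\Psi(u)=\frac2\pi\Big(\arcsin\sqrt u+\sqrt{u(1-u)}\Big),\qquad 0\le u\le1.\tag{3}$$
On this range, nonnegative weights achieve only $2u/\pi$.

2. For all $\chi\ge1$ and $k\ge\varepsilon^{-2}$, we prove that the optimal number of steps has order
$$\frac{\log^2(\chi/\varepsilon)}{\gamma\log(\chi k)}+\frac{\log(\chi/\varepsilon)}{\sqrt\gamma}.$$

3. We prove that WP-MC is nearly optimal for every unbalanced workload, and that the gain disappears without reversibility.

Section 2 reviews earlier work. Section 3 states the main results, Section 4 examines their assumptions, and Section 5 evaluates the bounds. The proofs are in the Appendix.

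## 2 Related work

The choice between one long run and many short runs goes back at least to Gelman and Rubin [3] and Geyer [4]. Treatments of the initial bias fall into two groups, deletion methods and correction methods.

Deletion methods discard the early states. Glynn and Heidelberger [5] determined how deletion must grow with the number of processors, and Rudolf [6] proved explicit bounds of the type (1). These methods are easy to implement, but extra processors do not shorten the discarded segment.

Correction methods try to remove the bias. Snell and Schruben [7] and Voss et al. [8] weight the output under autoregressive models. The closest work is by Hsieh and Glynn [9], whose estimators already have the form of Step 3. They choose weights by Gaussian likelihood and model selection, and test them on an example. Our contribution is the worst-case choice of weights and its optimality.

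Other corrections use more information about the chain. Unbiased MCMC [10] needs a coupling, and exponential tails of the meeting time give a parallel completion time $O(\log(1/\varepsilon))$ [11]. The many-short-chains estimator of [12] needs importance weights and a drift condition. Such information lies outside our model.

Several of our tools have a history elsewhere. Chebyshev acceleration is classical for linear iterations [13] and has been applied to Gaussian Gibbs samplers [14]. The duality between linear estimators and two-point lower bounds follows Donoho [15] and Polyanskiy and Wu [16]. Moitra and Saks [17] evaluated a related linear program by complex analysis. Brown and Grabovsky [18] found the sharp exponent for extrapolating completely monotone functions, a problem with no spectral gap.

## 3 Proof and analysis

### 3.1 Notation and definitions

Throughout, $0<\gamma\le1/16$, $\chi\ge1$ and $k\ge2$. Logarithms are natural.

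**Definition 1** (instance) An instance consists of a kernel $P$ reversible with respect to $\mu$, an initial law $\nu$, and a function $f$ with values in $[0,1]$. With norms in $L^2(\mu)$, we require $\|d\nu/d\mu-1\|\le\chi$, and $\|Pg\|\le\rho\|g\|$ whenever $\mu(g)=0$. The state space is a Borel subset of $[0,1]$, which loses no generality among standard Borel spaces.

**Definition 2** (algorithm) An algorithm knows $\gamma$, $\chi$ and $\mathbf t$, and works in rounds $r=1,\dots,T$. In round $r$, each node with $t_i\ge r$ selects any available state $x$ and receives a fresh draw from $P(x,\cdot)$. These draws become available to all nodes at the end of the round.

Draws from $\nu$ are free at any time, up to any fixed finite total. Every state is returned with its value of $f$. All selections and the output may depend on the whole history and on random seeds. An algorithm is *blind* if it sees only the values of $f$ and refers to states by serial number.

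The returned states form a forest whose roots are the draws from $\nu$. A state produced in round $r$ has depth at most $r$. The model includes restarts, splitting and resampling.

| Notation | Definition |
|---|---|
| $p(x)$ | the weight polynomial $\sum_sw_sx^s$ |
| $\lVert p\rVert_\rho$ | its maximum modulus on $[-\rho,\rho]$ |
| $L$ | the relaxation time $\lceil1/\gamma\rceil$ |
| $\mathbf t+L$ | the workloads $t_1+L,\dots,t_k+L$ |
| $R_\chi(\mathbf t)$ | the infimum over algorithms of the worst-case RMSE |
| $R_\chi(k,T)$, $B(k,T)$ | the case in which every $t_i=T$ |
| $\Psi$ | the function (3), extended by $0$ for $u<0$ and $1$ for $u>1$ |

*Table 1: Notation.*

### 3.2 Introduction to the classical tools

We use three textbook results, found in [19], [20] and [21], respectively.

**Theorem 1** (two constants) Let $F$ be bounded and analytic on $0<\operatorname{Re}z<\pi/2$, and continuous up to the boundary except at finitely many points. If $|F|\le M_0$ on the left edge and $|F|\le M_1$ on the right edge, then
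$$|F(\phi)|\le M_0^{1-2\phi/\pi}M_1^{2\phi/\pi},\qquad 0<\phi<\pi/2 .$$

**Theorem 2** (Le Cam, Pinsker) Suppose that two targets differ by $\Delta$ and the corresponding data laws have total variation distance $\tau$. Then every estimator has RMSE at least $\frac\Delta2\sqrt{1-\tau}$ in one of the two cases. Moreover, $\tau\le\sqrt{\mathrm{KL}/2}$.

**Lemma 1** (a) Let each of $M_1,\dots,M_N$ be a sum of at most $n$ martingale differences with conditional ranges of length at most $2$. Then $\mathbb E\max(0,M_1,\dots,M_N)\le\sqrt{2n\log(N+1)}$.

(b) If $S$ is Poisson with mean $m\le T$, then $\Pr(S\ge T)\le e^{-(T-m)^2/(2T)}$.

### 3.3 Analysis of WP-MC

The analysis has two parts:

1. Program (2) nearly determines the error of the best algorithm.
2. For equal workloads, its value can be computed.

We begin with the mean and the standard deviation, as in [1].

**Lemma 2** If $p(1)=1$, the RMSE of $\hat f$ is at most
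$$\frac12\Big(\chi\|p\|_\rho+\sum_s|w_s|n_s^{-1/2}\Big).$$

The dual of (2) is a transient that stays below the noise level throughout the run, although its limit is $B(\mathbf t)$.

**Lemma 3** There are finitely many $x_j\in[-\rho,\rho]$ and reals $c_j$ with $\sum_j|c_j|\le1$ such that
$$h_s=B(\mathbf t)-\sum_jc_jx_j^s$$
satisfies $|h_s|\le n_s^{-1/2}$ for $0\le s\le T$.

We realize this transient by a *Gaussian instance*. This is a chain on $\mathbb R^d$ with transitions
$$Z'_j=x_jZ_{\sigma(j)}+\sqrt{1-x_j^2}\,\xi_j .$$
Here $|x_j|\le\rho$, $\sigma$ is a permutation, and the $\xi_j$ are independent standard normals. The stationary law is $N(0,I)$, the initial law is $N(m,I)$ with $\|m\|\le1/2$, and $f$ is the indicator of a half-space.

**Lemma 4** For every algorithm with worst-case RMSE $\varepsilon$, there is a blind algorithm with the same workloads and RMSE at most $\varepsilon$ on all countable instances and all Gaussian instances with $\sigma=\mathrm{id}$. If reversibility is dropped from Definition 1, the conclusion holds for every $\sigma$.

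Lemmas 2, 3 and 4 give the following.

**Theorem 3** For all workloads,
$$\frac{B(\mathbf t+L)}{60\sqrt{1+\gamma T}}\le R_1(\mathbf t)\le\frac{B(\mathbf t)}2 .$$

Given one extra relaxation time per node, WP-MC is therefore within a factor $30\sqrt{1+\gamma T}$ of every algorithm in Definition 2.

We turn to the second part. Define
$$u=\frac{\pi\gamma T}{\log k},\qquad u_-=u-\sqrt{2\pi\gamma u}-\frac\pi{\log k},\qquad u_+=(1+\gamma)u+\frac4{\log k}.$$

**Lemma 5** With $u'=\pi T\log(1/\rho)/\log k$, we have $B(k,T)\ge k^{-\Psi(u')/2}$.

**Lemma 6** We have $B(k,T)\le(10+4\log k)\,k^{-\Psi(u_-)/2}$. If $k\to\infty$ and $\liminf u_->1$, then $B(k,T)\le(1+o(1))k^{-1/2}$.

**Theorem 4** For all $k$ and $T$,
$$\frac{k^{-\Psi(u_+)/2}}{60\sqrt{1+\gamma T}}\le R_1(k,T)\le(5+2\log k)\,k^{-\Psi(u_-)/2},$$
and WP-MC achieves the upper bound.

**Corollary 1** Let $\gamma\to0$ and $k\to\infty$ at any relative speed, with $u\to u_0\in(0,\infty)$. Then
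$$R_1(k,T)^2=k^{-\Psi(u_0)+o(1)}.$$
If $u_0>1$, the worst-case mean square error of WP-MC is at most $(1+o(1))/(4k)$.

The value $1/(4k)$ is the worst-case variance of the mean of $k$ exact samples. WP-MC reaches it once $T$ exceeds $\log k/(\pi\gamma)$ by any fixed factor greater than one, whereas (1) calls for $\log k/(2\gamma)$. If $u_0<1$, every algorithm loses a positive power of $k$.

### 3.4 Analysis and redesign: weights for a cold start

When $\chi$ is large, explicit weights give the optimal order of time. Let $C_n$ be the Chebyshev polynomial of degree $n$.

**Lemma 7** For integers $m,q\ge1$, the polynomial
$$p(x)=C_{2m}\big((x/\rho)^q\big)\big/C_{2m}(\rho^{-q})$$
has degree $2mq$ and satisfies
$$p(1)=1,\qquad\|p\|_\rho\le2e^{-2m\sqrt{q\gamma}},\qquad\|w\|_1\le6^m .$$

The spacing $q$ keeps the variance under control, since the last bound does not depend on it.

**Theorem 5** Let $0<\varepsilon\le1/64$ and $k\ge\varepsilon^{-2}$. Up to universal constant factors, the least $T$ with $R_\chi(k,T)\le\varepsilon$ equals
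$$\frac{\log^2(\chi/\varepsilon)}{\gamma\log(\chi k)}+\frac{\log(\chi/\varepsilon)}{\sqrt\gamma}.$$
WP-MC achieves this time.

The best speedup over deletion thus has order $\min\{\log(\chi k)/\log(\chi/\varepsilon),\ \gamma^{-1/2}\}$.

## 4 Theoretical feasibility of the speedup in other settings

### 4.1 Nonnegative weights

**Deduction 1** If all $w_s\ge0$, the worst-case RMSE of $\hat f$ is at least $\rho^T/2$ for every $k$.

This covers every fixed deletion rule. Negative weights are necessary for WP-MC to improve on them.

### 4.2 Nonreversible chains

**Deduction 2** If reversibility is dropped from Definition 1, with $\mu$ still stationary, every algorithm has worst-case RMSE at least $\rho^T/64$ for every $k$.

Under contraction alone, the accepted position on warm-start burn-in is therefore correct for all algorithms.

## 5 Numerical examples

**Approach:** We evaluate the closed formulas above. No simulation is involved.

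**Configurations:** Table 2 compares the exponents of the mean square error. Table 3 applies Lemma 2 to the weights of Lemma 7, with $\chi=1$, $k=10^6$, $\rho^T=0.01$ and $T$ divisible by $12$.

| $u$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| Deletion, $2u/\pi$ | 0.064 | 0.159 | 0.318 | 0.637 |
| WP-MC, $\Psi(u)$ | 0.396 | 0.609 | 0.818 | 1 |

*Table 2: Error exponents.*

| Weights | $\lVert p\rVert_\rho$ | $\lVert w\rVert_1$ | RMSE bound |
|---|---|---|---|
| Last state | 0.01000 | 1.00 | 0.0055 |
| $m=1$ | 0.00503 | 1.01 | 0.0030 |
| $m=2$ | 0.00139 | 1.22 | 0.0013 |
| $m=3$ | 0.00044 | 1.92 | 0.0012 |

*Table 3: Guarantees at a fixed run length, rounded.*

**Results:** The row $m=2$ is the estimator $(8\bar f_T-0.8\bar f_{T/2}+0.01\bar f_0)/7.21$. Its guarantee is almost four times smaller than $0.005$, which no nonnegative weights can beat.

## 6 Conclusion

We have determined how far parallel computing can shorten the burn-in of a simulated reversible chain. A single weighted average achieves the optimal order of time for every start parameter, and the optimal exponent for a warm start.

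The method estimates expectations and does not produce samples. It also needs a lower bound on the gap. The sharp constant for very large $\chi$, and the cost of not knowing $\gamma$, remain to be found.

## Appendix

**Lemma 2** (mean and standard deviation)

*Proof.* Put $g=f-\mu(f)$, so that $\|g\|\le1/2$. The bias is $\langle d\nu/d\mu-1,\,p(P)g\rangle$. By the spectral theorem, its modulus is at most $\chi\|p\|_\rho/2$.

Each $\bar f_s$ averages $n_s$ independent variables in $[0,1]$, so its standard deviation is at most $1/(2\sqrt{n_s})$. The triangle inequality in $L^2$ completes the proof. ∎

**Lemma 3** (the dual transient)

*Proof.* Let $\mathcal K\subset\mathbb R^{T+1}$ be the Minkowski sum of the convex hull of $\{\pm(1,x,\dots,x^T):|x|\le\rho\}$ and the box $\{h:|h_s|\le n_s^{-1/2}\}$. This set is compact and convex. Its support function at $w$ is the objective in (2), which by homogeneity is at least $B(\mathbf t)\sum_sw_s$. By the separation theorem, $B(\mathbf t)(1,\dots,1)\in\mathcal K$. This is the claim. ∎

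**Lemma 4** (reduction to blind algorithms)

*Proof.* Clip the output of the given algorithm $\mathcal A$ to $[0,1]$, and let $Q$ bound the number of states it receives. The blind algorithm $\mathcal A'$ runs $\mathcal A$, showing it a fresh uniform number in $[0,1]$ in place of each returned state.

Take a countable instance. Attach to its states a second coordinate, uniform on $\{1,\dots,N\}$ and resampled at every step. This preserves Definition 1 and the target. Name the enlarged states by independent uniform numbers in $[0,1]$. Almost every naming gives a valid instance.

With probability at least $1-Q^2/N$, all returned second coordinates differ. Until a repeat occurs, each returned name is fresh and uniform, so the run of $\mathcal A$ can be coupled with that of $\mathcal A'$. The mean square error of $\mathcal A'$ is thus at most $\varepsilon^2+Q^2/N$. Let $N\to\infty$.

Now take a Gaussian instance. Replace $Z_j$ by $N^{-1/2}\sum_{l=1}^NS_{j,l}$, where the $S_{j,l}$ are signs. Initially they are independent with means $m_j/\sqrt N$. In a step, $S_{j,l}$ copies $S_{\sigma(j),l}$ and flips independently with probability $(1-x_j)/2$.

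The uniform law is stationary, and the chain is reversible if $\sigma=\mathrm{id}$. Its kernel permutes the nonconstant Walsh characters and multiplies each by a nonempty product of the $x_j$. It therefore contracts at rate $\rho$. Also,
$$\|d\nu/d\mu-1\|^2=\prod_j(1+m_j^2/N)^N-1\le e^{1/4}-1<1 .$$
So $\mathcal A'$ has RMSE at most $\varepsilon$ on this finite instance.

On any fixed forest, the $N$ sign processes indexed by $l$ are independent and identically distributed. Their conditional means and covariances obey the Gaussian recursion. By the central limit theorem, the normalized sums converge jointly to the Gaussian chain on that forest. The boundary of the half-space is Gaussian-null, so the law of the observed bits and the target both converge.

For a fixed seed, the probability that $\mathcal A'$ builds a given forest and sees given bits is either zero or the probability of those bits on that fixed forest. There are finitely many such outcomes. By bounded convergence over the seed, the mean square error converges to its Gaussian value. ∎

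**Theorem 3** (arbitrary workloads)

*Proof.* The upper bound is Lemma 2. For the lower bound, put $\theta=B(\mathbf t+L)$. The choice $p=1$ shows that $\theta\le2$.

*Smoothing the transient.* Lemma 3 for $\mathbf t+L$ gives a sequence $h$ with $|h_j|\le n_s^{-1/2}$ whenever $s\le T$ and $j\le s+L$. Define
$$\bar h_s=\frac1L\sum_{l=0}^{L-1}h_{s+l},\qquad H_s=\bar h_s-\rho^s\bar h_0 .$$
Then $H_0=0$. After renaming the coefficients, $H_s=\theta-\sum_{j=1}^Jc_jx_j^s$ with $|x_j|\le\rho$ and $\sum|c_j|\le2$. For $1\le s\le T$,
$$|H_s-\rho H_{s-1}|=\Big|\frac{h_{s+L-1}-h_{s-1}}L+\gamma\bar h_{s-1}\Big|\le\frac{3\gamma}{\sqrt{n_s}}.\tag{4}$$

*Two instances.* Put $\alpha=1/(6\sqrt{1+\gamma T})$, $x_0=\rho$ and $m_0=0$. For $j\ge1$, put
$$a_j=\sqrt{|c_j|/2},\qquad m_j=-\alpha\operatorname{sgn}(c_j)\sqrt{2|c_j|}.$$
Then $a_jm_j=-\alpha c_j$, $\sum a_j^2\le1$ and $\|m\|\le1/3$. For $b\in\{0,1\}$, take the Gaussian instance with $\sigma=\mathrm{id}$, initial law $N(bm,I)$, and
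$$f_b(Z)=\mathbf 1\Big\{b\alpha\theta+Z_0+\sum_{j\ge1}a_jZ_j>0\Big\}.$$
A centered normal variable with variance in $[1,2]$ falls in $[0,y]$ with probability at least $y/4$ when $0\le y\le1$. The targets thus differ by at least $\alpha\theta/4$.

*Indistinguishability.* At a vertex of depth $s$, put
$$U=Z_0+b\alpha H_s,\qquad V_j=Z_j-bm_jx_j^s\quad(j\ge1).$$
The observed bit is $\mathbf 1\{U+\sum a_jV_j>0\}$ in both instances. At a root, $(U,V)$ is standard normal in both. The transitions of $V$ do not depend on $b$, while a transition to depth $s$ gives
$$U'=\rho U+b\alpha(H_s-\rho H_{s-1})+\sqrt{1-\rho^2}\,\xi_0 .$$
By (4) and $1-\rho^2\ge\gamma$, this transition contributes at most $9\alpha^2\gamma/(2n_s)$ to the KL divergence.

Round $r$ has $n_r$ transitions, each with $s\le r$ and hence $n_s\ge n_r$. For any blind algorithm, the chain rule bounds the divergence of the whole $(U,V)$ history by $9\alpha^2\gamma T/2\le1/8$. So $\tau\le1/4$, and Theorem 2 gives an RMSE of at least
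$$\frac{\alpha\theta}8\cdot\frac{\sqrt3}2\ge\frac\theta{60\sqrt{1+\gamma T}} .$$
Lemma 4 extends the bound to all algorithms. ∎

**Lemma 5** (lower bound on the program)

*Proof.* For $v\ge0$, differentiation gives
$$\inf_{0<\phi<\pi/2}\frac2\pi(\phi+v\cot\phi)=\Psi(v),\tag{5}$$
where the minimizer satisfies $\sin^2\phi=v$ if $0<v<1$.

Let $p$ attain $B=B(k,T)$. Fix $\phi$, and put $\beta=\log(1/\rho)$ and $A=\beta\cot^2\phi$. On the strip of Theorem 1, define
$$\lambda(z)=(\beta+A)\cos z-A\sec z,\qquad F(z)=p(e^{-\lambda(z)})\,e^{-TA\tan z}.$$
Both $\cos z$ and $\sec z$ have positive real part there. Hence
$$|F(z)|\le\|w\|_1\exp\big(TA\operatorname{Re}(\sec z-\tan z)\big).$$
Since $\sec z-\tan z=\tan(\pi/4-z/2)$ has modulus at most $1$ on the strip, $F$ is bounded.

On the left edge, $\lambda$ is real and at least $\beta$, and $\tan z$ is imaginary. So $|F|\le\|p\|_\rho\le B$. On the right edge, apart from $z=\pi/2$, both $\lambda$ and $\tan z$ are imaginary. So $|F|\le\|w\|_1\le B\sqrt k$.

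Finally, $\lambda(\phi)=0$ and $p(1)=1$. Theorem 1 gives $e^{-\beta T\cot\phi}\le Bk^{\phi/\pi}$, that is, $B\ge k^{-(\phi+u'\cot\phi)/\pi}$. Optimize over $\phi$ using (5). ∎

**Lemma 6** (upper bound on the program)

*Proof.* Since $B=B(k,T)\le2$, we may assume $u_->0$. Put
$$\delta=k^{-1/2},\qquad\eta=k^{-\Psi(u_-)/2}\ge\delta,\qquad a=\frac{u_-\log k}\pi=\gamma\big(T-\sqrt{2T\log k}\big)-1 .$$
Take $h$ from Lemma 3. Then $|h_s|\le\delta$ for $s\le T$, and $|h_s|\le3$ for all $s$. With $\lambda_j=(1-x_j)/\gamma\ge1$, define
$$G(z)=B-\sum_jc_je^{-\lambda_jz},\qquad D(z)=G(z+1)-G(z).$$
For real $y\ge0$, we have $G(y)=\mathbb Eh_S$, where $S$ is Poisson with mean $y/\gamma$. Lemma 1(b) yields
$$|G(y)|\le\delta+3\delta^2\qquad(0\le y\le a+1).\tag{6}$$
So $|D|\le8\delta$ on $[0,a]$. Since $D(z)=\sum_jc_j(1-e^{-\lambda_j})e^{-\lambda_jz}$, we also have $|D(z)|\le e^{-\operatorname{Re}z}$ for $\operatorname{Re}z\ge0$.

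Let $F(z)=D(a/\sin z)\,e^{a\cot z}$. On the strip, $\operatorname{Re}(1/\sin z)>0$, and therefore
$$|F(z)|\le e^{-a\operatorname{Re}\tan(z/2)}\le1 .$$
This bound extends to the left edge apart from $z=0$. On the right edge, $a/\sin z\in(0,a]$ and $\cot z$ is imaginary, so $|F|\le8\delta$. Theorem 1 gives
$$|D(a/\sin\phi)|\le8\,k^{-(\phi+u_-\cot\phi)/\pi}.\tag{7}$$
By (5), $|D|\le8\eta$ on all of $[0,\infty)$. With $J=\lceil\frac12\log k\rceil$,
$$B\le|G(0)|+\sum_{j=0}^{J-1}|D(j)|+e^{-J}\le(10+4\log k)\eta .$$

Now let $u_->1$. Since $\phi\ge\pi/2-\cot\phi$, and $a\cot\phi=\sqrt{y^2-a^2}$ for $y=a/\sin\phi$, inequality (7) implies
$$|D(y)|\le8\delta\exp\Big(-(1-1/u_-)\sqrt{y^2-a^2}\Big)\qquad(y>a).$$
Write $B=G(a+1)+\sum_{j\ge1}D(a+j)$ and use (6). Then
$$B/\delta\le1+3\delta+8\sum_{j\ge1}e^{-(1-1/u_-)\sqrt{2aj}} .$$
If $k\to\infty$ and $\liminf u_->1$, then $a\to\infty$ and the right side tends to $1$. ∎

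**Theorem 4 and Corollary 1** (the exact exponent)

*Proof.* The upper bounds follow from Lemmas 2 and 6. For the lower bound, apply Theorem 3, and then Lemma 5 with $T+L$ in place of $T$. Since $\log(1/\rho)\le\gamma(1+\gamma)$ and $\gamma L\le1+\gamma$, the resulting $u'$ is at most $u_+$. The function $\Psi$ is nondecreasing, so Theorem 4 follows.

In the limit of Corollary 1, $u_\pm\to u_0$ and $\gamma T=O(\log k)$. Continuity of $\Psi$ gives the exponent. ∎

**Lemma 7** (explicit weights)

*Proof.* We have $|C_{2m}|\le1$ on $[-1,1]$. Since $\rho^{-q}\ge e^{q\gamma}\ge\cosh\sqrt{q\gamma}$, the denominator is at least $\cosh(2m\sqrt{q\gamma})$. This bounds $\|p\|_\rho$.

Let $\pm y_1,\dots,\pm y_m\in(-1,1)$ be the zeros of $C_{2m}$, and put $r=\rho^{2q}$. Then
$$p(x)=\prod_{j=1}^m\frac{x^{2q}-ry_j^2}{1-ry_j^2},\qquad\|w\|_1\le\prod_{j=1}^m\frac{1+y_j^2}{1-y_j^2}=|C_{2m}(\mathrm i)|=C_m(3)\le6^m .$$
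∎

**Theorem 5** (the optimal time)

*Proof.* Write $\Lambda=\log(\chi/\varepsilon)$ and $K=\log(\chi k)$. Then $K\ge\Lambda\ge\log64$.

*Upper bound.* If $K\le10\Lambda$, use (1) with $T=\lceil\Lambda/\gamma\rceil$. Otherwise, use Lemma 7 with
$$m=\min\{\lfloor K/5\rfloor,\lceil\Lambda/\sqrt\gamma\rceil\},\qquad q=\lceil\Lambda^2/(\gamma m^2)\rceil .$$
Then $\chi\|p\|_\rho\le2\chi e^{-2\Lambda}\le\varepsilon$. Also,
$$\log(\varepsilon\sqrt k)\ge K/2-\Lambda\ge2K/5\ge m\log6 .$$
By Lemma 2, the RMSE is at most $\varepsilon$. The degree is at most $2\Lambda^2/(\gamma m)+2m$, which has the stated order.

*A hard chain.* Let $\vartheta=(1-2\sqrt\gamma)^2$ and $\kappa=\log(1/\vartheta)$, so that $\kappa\le\min\{\log4,6\sqrt\gamma\}$. On $\mathbb Z$, take
$$\mu(x)\propto\vartheta^{|x-1/2|},\qquad P(x,x\pm1)=\tfrac14\min\{1,\mu(x\pm1)/\mu(x)\},$$
with the remaining mass at $x$. This chain is reversible and lazy. Its mean increment has modulus at most $(1-\vartheta)/4\le\sqrt\gamma$.

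To check the gap, put $e_y=g(y)-g(y-\operatorname{sgn}y)$ for $y\ne0$. For $x\ge1$,
$$\sqrt{\mu(x)}\,(g(x)-g(0))=\sum_{y=1}^x\vartheta^{(x-y)/2}\sqrt{\mu(y)}\,e_y ,$$
and the analogous identity holds for $x\le-1$. Young's convolution inequality gives
$$\operatorname{Var}_\mu g\le\frac1{(1-\sqrt\vartheta)^2}\sum_{y\ne0}\mu(y)e_y^2=\frac1\gamma\langle g,(I-P)g\rangle .$$
Together with laziness, this proves contraction at rate $\rho$.

For $j\ge0$, the sets $\{x\le-j\}$ and $\{x>j\}$ each have mass $\vartheta^j/2$. Put
$$j_1=\lfloor\kappa^{-1}\log\chi\rfloor,\qquad j_2=\lfloor\kappa^{-1}\log(1/(8\varepsilon))\rfloor .$$
Let $\nu$ be $\mu$ conditioned on $\{x\le-j_1\}$, and let $W=\{x>j_2\}$. Then $\|d\nu/d\mu-1\|^2\le2\chi-1\le\chi^2$ and $\mu(W)\ge4\varepsilon$. The distance from the support of $\nu$ to $W$ is
$$d=j_1+j_2+1\ge\frac{\Lambda-\log32}\kappa\ge\frac\Lambda{36\sqrt\gamma}.$$

*A successful algorithm must reach $W$.* Suppose that $R_\chi(k,T)\le\varepsilon$. By Lemma 4, some blind algorithm has RMSE below $\sqrt2\,\varepsilon$ for both $f=0$ and $f=\mathbf 1_W$. The two runs agree until a state in $W$ is returned. By Theorem 2, the run with $f=0$ reaches $W$ with probability greater than $1/2$. In particular, $T\ge d$, which is the second term of the lower bound.

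In that run, all observations are zero. After conditioning on the seed, the forest is fixed, with at most $kT$ edges and depth at most $T$. Let $M_v$ be the sum of the centered increments on the path from a root to $v$. The displacement along this path is at most $\sqrt\gamma T+M_v$. Hence
$$d/2\le\sqrt\gamma\,T+\mathbb E\max_vM_v .\tag{8}$$

*Chaining.* For a vertex $v$ of depth $s$ and $j\ge0$, let $v_j$ be its ancestor at depth $2^j\max\{\lfloor s/2^j\rfloor-1,0\}$. If $v$ is not a root, $v_0$ is its parent. If $2^j>T$, then $v_j$ is the root.

A non-root $v_j$ determines $v_{j+1}$, which lies at most $2^{j+1}$ edges above it. It also has depth divisible by $2^j$ and starts a descending path of length $2^j$. For fixed $j$, such paths from distinct vertices share no edge. At most $kT/2^j$ non-root vertices can therefore occur as $v_j$.

Telescoping along $v,v_0,v_1,\dots$ and applying Lemma 1(a), we get
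$$\mathbb E\max_vM_v\le2+\sum_{j:\,2^j\le T}\sqrt{2^{j+2}\log(1+kT/2^j)}=O\big(\sqrt{T\log k}\big).$$
By (8), $T$ is at least a universal constant times
$$\min\Big\{\frac\Lambda\gamma,\frac{\Lambda^2}{\gamma\log k}\Big\}\ge\frac{\Lambda^2}{\gamma K}.$$
This is the first term of the lower bound. ∎

**Deduction 1** (nonnegative weights)

*Proof.* Take the two-state chain that switches with probability $\gamma/2$. Start it in one state, and let $f$ indicate that state. This is an instance with $\chi=1$. The bias is $\frac12\sum_sw_s\rho^s\ge\rho^T/2$. ∎

**Deduction 2** (nonreversible chains)

*Proof.* Take $d=T+L$ coordinates, indexed from $0$, and put
$$x_j=\rho,\qquad\sigma(j)=j+1\bmod d,\qquad m_j=-\tfrac12\sqrt\gamma\,\rho^{d-1-j}.$$
Then $\|m\|\le1/2$. Let $\theta=-L^{-1/2}\sum_{j<L}m_j$. Since $\gamma L\ge1$ and $\rho^{L-1}\ge1/4$, we have $\rho^T/8\le\theta\le1/2$.

For $b\in\{0,1\}$, start the Gaussian chain from $N(bm,I)$ and let
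$$f_b(Z)=\mathbf 1\Big\{b\theta+L^{-1/2}\sum_{j<L}Z_j>0\Big\}.$$
Drive both instances with the same noise. At depth $s\le T$, coordinate $j<L$ differs between them by $\rho^sm_{j+s}=m_j$. This cancels $\theta$ exactly, so a blind algorithm sees identical bits.

The targets differ by at least $\theta/4$. Theorem 2 and Lemma 4 give a worst-case RMSE of at least $\theta/8\ge\rho^T/64$. ∎
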